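# Haar-Averaged Perturbation Theory and the n-Body Dyson Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux and Bouchaud described free convolution by $n$-body forces between eigenvalues, and conjectured that the resulting flow matches rotation-averaged perturbation theory at every order. We ask what the averaged series actually is, for a simple eigenvalue of the $N\times N$ matrix $A+tUB_0U^*$, with $U$ Haar distributed and $B_0$ not scalar. For unitary $U$, all terms with a repeated energy denominator cancel: the series stops at order $N$, and its $n$-th term is exactly the $n$-body force. This gives every moment of the eigenvalue as long as $|t|$ is below its gap divided by the spectral width of $B_0$. For symplectic $U$, the series stops at order $2N$. For orthogonal $U$, its radius of convergence is exactly gap over width, provided the eigenvalue has a unique nearest neighbour. The conjecture fails at fourth order in all three classes, already for Gaussian perturbations. For unitary $U$ and smoothly spaced $A$, we find the large-$N$ limit of every order. We extend the exact unitary formula to products of positive matrices.

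---

Two large matrices whose eigenbases differ by a uniformly random rotation are asymptotically free. The spectrum of their sum then follows from the additivity of the R-transform $R(s)=\sum_{n\ge1}\kappa_ns^{n-1}$, where the $\kappa_n$ are the free cumulants [1]. This describes the density of eigenvalues. For one given eigenvalue the standard tool is Rayleigh–Schrödinger perturbation theory, whose terms proliferate as the order grows.

Bousseyroux and Bouchaud [2] connected the two descriptions. For eigenvalues $\lambda_1\le\dots\le\lambda_N$ with $\lambda_i$ simple, put

$$
y_j=\frac1{\lambda_i-\lambda_j},\qquad 
\mathfrak h^{(N)}_m=\frac1{N^m}\sum_{\substack{j_1,\dots,j_m\ne i\\ \text{p.d.}}}y_{j_1}\cdots y_{j_m},\qquad \mathfrak h_0^{(N)}=1, \tag{1}
$$

where "p.d." means pairwise distinct. They argue that at large $N$ the spectrum of $A+tB$ is transported by

$$
\dot\lambda_i=\sum_{n\ge1}n\,\kappa_n\,t^{n-1}\,\mathfrak h^{(N)}_{n-1}, \tag{2}
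$$

with the $n$-body forces $\mathfrak h^{(N)}_{n-1}$ evaluated at the current positions. Using [3], they observed that the terms of perturbation theory with distinct indices average to these forces. After a comparison to order $t^4$, they conjectured that the flow (2) reproduces the whole averaged series at large $N$.

Our aim is to find out what happens to all the other terms, in which an energy denominator is repeated. The answer is exact at finite $N$ and depends sharply on the symmetry class.

Let $N\ge2$, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $d=\min_{j\neq i}|\lambda_i-\lambda_j|>0$. Let $B=UB_0U^*$, with $U$ Haar distributed on the orthogonal, unitary or symplectic group ($\beta=1,2,4$). The self-adjoint matrix $B_0$ is deterministic, with extreme eigenvalues $b_-<b_+$ and width $w=b_+-b_-$. The $i$-th eigenvalue $\lambda_i(t)$ of $A+tB$ has the expansion

$$
\delta(t):=\lambda_i(t)-\lambda_i=\sum_{n\ge1}t^n\mu_i^{(n)},\qquad |t|<t_c:=d/w, \tag{3}
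$$

which converges for every $U$ [4]. Identities between averaged Taylor coefficients extend to invariant random matrices with all moments, by conditioning on the spectrum. For $n\le N$ define

$$
\kappa_n^{(N)}=N^{n-1}\,\mathbb E\,\mathrm{Re}\,[B_{12}B_{23}\cdots B_{n1}].
$$

For $\beta=2$ these are the finite-$N$ precursors of the free cumulants studied in [5,6].

**Theorem 1 (unitary case).** *Let $\beta=2$ and let $t$ be real with $|t|<t_c$. Then*

$$
\boxed{\ \mathbb E\,\lambda_i(t)=\lambda_i+\sum_{n=1}^{N}t^n\,\kappa_n^{(N)}\,\mathfrak h^{(N)}_{n-1}\ } \tag{4}
$$

*with the forces evaluated on the spectrum of $A$. More generally, for $k\ge1$,*

$$
\mathbb E\,\delta(t)^k=\sum_{m=0}^{N-1}t^{m+k}\,\mathfrak h^{(N)}_m\;N^m\!\!\sum_{m_1+\dots+m_k=m}\!\!\mathbb E[C_{m_1}\cdots C_{m_k}]. \tag{5}
$$

*Here $C_0=B_{ii}$, each $C_l$ is a loop $B_{ij_1}B_{j_1j_2}\cdots B_{j_li}$, and the $m$ intermediate indices are distinct and different from $i$. Finally, every force is conserved in the mean:*

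$$
\mathbb E\,\mathfrak h^{(N)}_m(A+tB)=\mathfrak h^{(N)}_m(A). \tag{6}
$$

Keeping only distinct indices is therefore exact, and the averaged correction vanishes at every order above $N$. For $N=2$, traceless matrices are vectors in $\mathbb R^3$ and Eq. (6) is Newton's shell theorem. In that case the identity fails as soon as $|t|>t_c$.

Eq. (4) is a finite-$N$ counterpart of the limiting outlier location found in [7]. Differentiating it in $\lambda_j$ also gives the exact mean overlap of the perturbed eigenvector with the $j$-th unperturbed one, since $\partial\lambda_i(t)/\partial\lambda_j$ is their squared scalar product.

**Theorem 2 (the other classes).**

*(a) For $\beta=4$, $\mathbb E\mu_i^{(n)}$ has degree at most three in each $y_j$ and vanishes for $n>2N$. The order $2N$ is attained.*

*(b) For $\beta=1$, let $\chi(z)=\det(z-A)$. Then $\mathbb E\mu_i^{(n)}$ is a linear combination, with coefficients depending only on $B_0$, of*

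$$
\operatorname*{Res}_{z=\lambda_i}\ \chi\cdot\partial_z^{a}\big(\chi^{-1/2}\big)\cdot\partial_z^{\,n-a}\big(\chi^{-1/2}\big),\qquad 0\le a\le n/2 .
$$

*(c) For $\beta=1$, suppose that exactly one index $j$ satisfies $|\lambda_i-\lambda_j|=d$. Then $\sum_n t^n\,\mathbb E\mu_i^{(n)}$ has radius of convergence exactly $t_c$.*

For real matrices, which are the setting of [2], averaging thus does nothing to improve convergence. Some hypothesis is needed in (c): for $A=B_0=\operatorname{diag}(-1,0,1)$, the mean of the middle eigenvalue vanishes by symmetry.

The closest earlier results concern the joint density of all eigenvalues of $A+B$. For $\beta=2$ it is known as a multiple integral [8] and through the derivative principle [9], and it is explicit when $B$ has rank one [10]. A related termination at even $\beta$ is known for the saddle-point expansions of Itzykson–Zuber integrals [11]. We have not found Theorems 1 and 2 in this literature.

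We now compare with the flow (2). Write $P_k=\sum_{j\ne i}y_j^k$. By the *regular bulk limit* we mean that $\lambda_j=X(j/N)$ with $X\in C^3[0,1]$ and $X'>0$, that $N\to\infty$, and that $i/N\to x\in(0,1)$. The limiting density $\rho$, its derivative $\rho'$ and its Hilbert transform $\mathfrak h(\lambda)=\mathrm{p.v.}\!\int\rho(u)\,du/(\lambda-u)$ are evaluated at $\lambda=X(x)$.

**Theorem 3 (comparison with the flow).** *For $N\ge4$ and $\beta=1,2,4$,*

$$
\mathbb E\mu_i^{(4)}=\kappa_4^{(N)}\mathfrak h_3^{(N)}+\frac{2-\beta}{2+\beta}\;\mathbb E|B_{12}|^4\;P_3. \tag{7}
$$

*Let $B$ be drawn from the Gaussian ensemble with $\mathbb E|B_{12}|^2=1/N$. In the regular bulk limit,*

$$
\mathbb E\mu_i^{(4)}\to\Big(1-\frac2\beta\Big)\frac{\pi^2}2\rho\rho',
\qquad\text{and for }\beta=1,\quad 
\frac1N\,\mathbb E\mu_i^{(6)}\to-\frac{4\pi^4}9\rho^3\rho'. \tag{8}
$$

For Gaussian $B$, the coefficient of $t^4$ in the flow is $-P_3/N^2$ (SI-4 of [2]), which tends to $\frac{\pi^2}{2}\rho\rho'$. Wherever $\rho'\ne0$, the conjecture therefore fails in all three classes. For real matrices the fourth-order term has the opposite sign, and the sixth-order term diverges. The fourth-order average stated in [2] is what one obtains by neglecting the fluctuations of $|B_{ij}|^2$ and of $B_{ii}-B_{jj}$, and these contribute at the same order.

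This does not contradict the description of the limiting density in [2], because $t_c\to0$ in the bulk. In the unitary case we can say what perturbation theory gives instead.

**Theorem 4 (all orders at large $N$).** *Let $\beta=2$, and let $B_0$ be uniformly bounded, with a limiting spectral law whose R-transform is $R$. Let $\langle\cdot\rangle$ denote the average over $\xi$ uniform on the segment joining $\mathfrak h-\mathrm i\pi\rho$ to $\mathfrak h+\mathrm i\pi\rho$. In the regular bulk limit, for every polynomial $f$ and coefficient by coefficient in $t$,*

$$
\mathbb E f(\lambda_i(t))\longrightarrow\big\langle f\big(\lambda+tR(t\xi)\big)\big\rangle . \tag{9}
$$

*Integrating the right side termwise against $\rho(\lambda)\,d\lambda$ gives the integral of $f$ against the free convolution of the limiting laws of $A$ and $tB$.*

Order by order, an eigenvalue behaves as if it carried a random complex momentum $\xi$ and were displaced by the R-transform at that momentum. R-transforms add because these displacements add. This resembles the Fermi-sea picture of large matrices [12]. The series is not self-averaging: the coefficient of $t^4$ in the variance tends to $-\kappa_2^2\pi^2\rho^2/3$.

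We turn next to the stochastic process of [2], in its complex version. Let $B(t)$ be a Hermitian Brownian motion with $\mathbb E|dW_{jk}|^2=\sigma^2dt/N$, plus independent kicks $\eta\,vv^*$ arriving at rate $N$. The vectors $v$ are uniform on the unit sphere of $\mathbb C^N$, and the amplitudes are i.i.d. with $|\eta|\le\eta_*$. Put

$$
a_n=\frac{N^n\,\mathbb E[\eta^n]}{N(N+1)\cdots(N+n-1)} .
$$

**Corollary.** *Let $\eta_*<d_0<d$, and stop $A+B(t)$ when the gap at its $i$-th eigenvalue first becomes at most $d_0$. Up to that time, $d\lambda_i=F_i\,dt+d\mathcal M_i$ with*

$$
F_i=\sigma^2\mathfrak h_1^{(N)}+\sum_{n=1}^Na_n\mathfrak h^{(N)}_{n-1},\qquad
\frac{d\langle\mathcal M_i\rangle}{dt}=\frac1N\Big[\sigma^2+2\sum_{m=0}^{N-1}(m+1)a_{m+2}\mathfrak h^{(N)}_m\Big]. \tag{10}
$$

*The forces are evaluated at the current positions, and the stopped processes $\mathcal M_i$ and $F_i$ are both martingales.*

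For an isolated eigenvalue, the $n$-body drift is thus exact once $\mathbb E[\eta^n]$ is replaced by $a_n$. The noise strength contains many-body terms as well.

Finally, the multiplicative forces of [2] also have an exact meaning. Let $A$ and $B_0$ be positive definite, and let $r\lambda_i$ be the $i$-th eigenvalue of $\sqrt B A\sqrt B$. Put $x_j=\lambda_j/(\lambda_i-\lambda_j)$ for $j\ne i$, and let $e_m$ be the elementary symmetric polynomials. For $0\le k<N$, let $D_k$ be the ratio of the leading principal minors of $B$ of sizes $k+1$ and $k$.

**Theorem 5 (products).** *Let $\beta=2$, and suppose that $b_+/b_-<\max(\lambda_i/\lambda_j,\lambda_j/\lambda_i)$ for all $j\neq i$. For every continuous $f$ on $[b_-,b_+]$,*

$$
\mathbb Ef(r)=\sum_{m=0}^{N-1}e_m(x)\sum_{k=0}^m(-1)^k\binom mk\,\mathbb Ef(D_k). \tag{11}
$$

For $f=\log$, this has the form of the multiplicative velocity in [2]. The Taylor coefficients of $-\log S$ are replaced by finite differences of $\mathbb E\log D_k$, which are the quantities that give Lyapunov exponents [13].

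As an example, let $B$ be a white complex Wishart matrix built from $T$ samples, with $A$ and $N$ fixed and $T\to\infty$. Then $\mathbb ED_k=1-k/T$, and the hypothesis of Theorem 5 fails with exponentially small probability. Hence

$$
\mathbb E[r\lambda_i]=\lambda_i+\frac{\lambda_i}T\sum_{j\ne i}\frac{\lambda_j}{\lambda_i-\lambda_j}+O(e^{-cT}).
$$

For complex data, Lawley's first-order bias formula [14] has no corrections at any higher power of $1/T$.

In conclusion, the $n$-body forces of [2] make up the entire averaged perturbation series of a complex Hermitian matrix. The series is also finite for quaternions, while for real matrices it generically has the smallest possible radius of convergence. Our exact formulas require the gap condition, and we do not determine the mean of an individual eigenvalue for $|t|>t_c$.

## Supplementary Information

### SI-1: A contour formula and a lemma

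Let $G=(z-A)^{-1}$, with diagonal entries $G_j$. Apply the argument principle to $\det(z-A-tB)=\chi(z)\det(1-tGB)$ and integrate by parts. For polynomial $f$ this gives the standard formula

$$
f(\lambda_i(t))-f(\lambda_i)=\sum_{n\ge1}\frac{t^n}n\operatorname*{Res}_{z=\lambda_i}f'(z)\operatorname{tr}(GB)^n. \tag{S1}
$$

For $\beta=4$, traces and log-determinants are half those of the complex $2N\times 2N$ representation.

After subtracting $(b_++b_-)/2$ from $B$, one has $\|GB\|\le w/d$ on the circle $|z-\lambda_i|=d/2$. So (3) converges for $|t|<t_c$, uniformly in $U$, and it and its powers may be averaged term by term. With $\epsilon=z-\lambda_i$ we have $G_i=1/\epsilon$ and $G_j=y_j/(1+\epsilon y_j)$. The Taylor coefficients of $\delta^k$ are therefore polynomials in the $y_j$.

Define symmetric polynomials in $G_1,\dots,G_N$ by

$$
\sum_ae_au^a=\prod_j(1+uG_j)=\frac{\chi(z+u)}{\chi(z)},\qquad
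\sum_cg_cv^c=\prod_j(1-vG_j)^{-\beta/2}=\Big(\frac{\chi(z)}{\chi(z-v)}\Big)^{\beta/2}. \tag{S2}
$$

**Lemma 1.** *$\mathbb E\operatorname{tr}(GB)^n$ is a linear combination, with coefficients depending only on $B_0$, of the following products of total degree $n$: $e_ag_c$ if $\beta=2$; $e_ae_bg_c$ if $\beta=4$; $e_ag_bg_c$ if $\beta=1$.*

*Proof.* Let $J_\nu$ be the Jack functions with parameter $\alpha=2/\beta$, and let $p_n$ be the power sums. We use four standard facts from [15, Chs. VI and VII].

1. If $\nu$ has at most $N$ rows, then $\mathbb EJ_\nu(GB)=J_\nu(G)J_\nu(B_0)/J_\nu(1^N)$. Otherwise $J_\nu$ vanishes in $N$ variables.
2. The $J_\nu$ and the products of power sums are orthogonal bases for the same scalar product. Setting every power sum equal to $Z$ turns $J_\nu$ into $\prod\,(Z+\alpha(c-1)-(r-1))$, where the product runs over the boxes of $\nu$, in row $r$ and column $c$.
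3. (Pieri rule.) $J_\nu g_c$ is a combination, with positive coefficients, of the $J_\tau$ for which $\tau/\nu$ is a horizontal strip of $c$ boxes.
4. (Duality.) An algebra automorphism sends $J_\nu$ at parameter $\alpha$ to a nonzero multiple of $J_{\nu'}$ at parameter $1/\alpha$, and exchanges the families $e_a$ and $g_a$.

Taking the term linear in $Z$ in fact 2 shows that $J_\nu$ occurs in $p_n$ only if no box other than $(1,1)$ satisfies $\alpha(c-1)=r-1$. By fact 1, it suffices to write each such $J_\nu$ in the stated form. These shapes are examples of the fat hooks of [16].

Let $l=\beta/2\in\{1,2\}$. The condition is then $\nu_2\le l$, and we use induction on $\nu_1$. If $\nu_1\le l$, then $J_\nu$ has degree at most $l$ in each variable, so it is a combination of products of $l$ elementary functions.

If $\nu_1>l$, let $\nu^-$ be $\nu$ with its first row shortened to $l$. By fact 3, $J_{\nu^-}g_{\nu_1-l}$ is a positive multiple of $J_\nu$ plus terms $J_\tau$ with $\tau_2\le l$ and $\tau_1<\nu_1$. This completes the induction.

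The admissible shapes for $\beta=1$ are the transposes of those for $\beta=4$, so fact 4 gives the remaining case. ∎

### SI-2: Proof of Theorem 1 and of the Corollary

Let $\beta=2$ and $f(z)=(z-\lambda_i)^k$. By (S2), the residues of $f'e_ag_c$ are the Taylor coefficients in $u,v$ of

$$
\oint f'(z)\frac{\chi(z+u)}{\chi(z-v)}\frac{dz}{2\pi \mathrm i}=kv^{k-1}(u+v)\prod_{j\ne i}\big(1+(u+v)y_j\big). \tag{S3}
$$

The contour is a fixed small circle around $\lambda_i$. By (S1) and Lemma 1, each Taylor coefficient of $\mathbb E\delta^k$ has degree at most one in each $y_j$. It can therefore be computed modulo the ideal generated by the $y_j^2$.

Taking the Schur complement of the $(i,i)$ entry gives the Brillouin–Wigner equation

$$
\delta=\sum_{m\ge0}t^{m+1}\sum_{j_1,\dots,j_m\ne i}B_{ij_1}\cdots B_{j_mi}\prod_{r=1}^m\frac{y_{j_r}}{1+\delta y_{j_r}}, \tag{S4}
$$

whose $m=0$ term is $tB_{ii}$. Modulo the ideal, $y_j/(1+\delta y_j)$ equals $y_j$, and every term with a repeated index vanishes. Raise the result to the power $k$ and average. By permutation invariance, the mean of a product of loops does not depend on the choice of the distinct indices. This gives (5), and $k=1$ gives (4).

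To prove (6), let $B'=vv^*$ with $v$ an independent uniform unit vector. Write $(N)_n=N(N+1)\cdots(N+n-1)$. The Dirichlet moments

$$
\mathbb E\prod_j|v_j|^{2k_j}=\frac{\prod_j k_j!}{(N)_{\sum_j k_j}} \tag{S5}
$$

give $\kappa_n^{(N)}(B')=N^{n-1}/(N)_n\neq0$.

For small $\varepsilon$, we compute the mean of the $i$-th eigenvalue of $A+tB+\varepsilon B'$ in two ways. First apply (4) to the invariant perturbation $tB+\varepsilon B'$, whose width is less than $d$. A nonempty product of some, but not all, of $B_{12},\dots,B_{n1}$ has mean zero, by invariance under diagonal unitaries. The coefficients $\kappa_n^{(N)}$ therefore add, and the coefficient of $\varepsilon^n$ is $\kappa_n^{(N)}(B')\,\mathfrak h^{(N)}_{n-1}(A)$.

Next condition on $B$ and apply (4) to $A+tB$, whose gap is at least $d-|t|w$. The same coefficient is now $\kappa_n^{(N)}(B')\,\mathbb E\,\mathfrak h^{(N)}_{n-1}(A+tB)$. This proves (6). ∎

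For the Corollary, $\lambda_i$ and the forces are smooth functions of the matrix wherever $\lambda_i$ is simple. The stopped process has gap at least $d_0-\eta_*$, so the forces stay bounded.

Each kick has width below the current gap, so Theorem 1 applies to it. By (S5),

$$
\mathbb EC_m=\frac{\mathbb E[\eta^{m+1}]}{(N)_{m+1}},\qquad \mathbb E[C_{m_1}C_{m_2}]=\frac{2\,\mathbb E[\eta^{m+2}]}{(N)_{m+2}}\quad(m_1+m_2=m).
$$

Inserting these in (5) and multiplying by the rate $N$ gives the jump terms of (10). The Brownian terms are the coefficients of $t^2$ in (4) and (5) for Gaussian $B$. In the same way, (6) shows that both parts of the generator annihilate each force. Itô's formula finishes the proof. ∎

### SI-3: Proof of Theorem 2

**(a)** Take $f(z)=z$ and put $\omega_r=u_r+v$. The residues of $e_ae_bg_c$ are generated by

$$
\oint\frac{\chi(z+u_1)\chi(z+u_2)}{\chi(z-v)^2}\frac{dz}{2\pi\mathrm i}
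=\partial_\epsilon\Big|_{\epsilon=0}\ \prod_{r=1}^2\Big[(\omega_r+\epsilon)\prod_{j\ne i}\frac{1+(\omega_r+\epsilon)y_j}{1+\epsilon y_j}\Big].
$$

This polynomial has degree at most $2N$ in $(u_1,u_2,v)$ and at most three in each $y_j$. Lemma 1 gives both bounds.

If $B$ is a rank-one projection, the Dirichlet moments give $\mathbb E\operatorname{tr}(GB)^n=n!\,g_n/(2N)_n$. At $u_1=u_2=0$, the coefficient of $v^{2N}$ above is $-2P_1\prod_jy_j^2$, which is generically nonzero.

**(b)** The generating function is now

$$
\oint\frac{\chi(z+u)}{\sqrt{\chi(z-v_1)\chi(z-v_2)}}\frac{dz}{2\pi\mathrm i}.
$$

Shift $z$ by $-u$ and expand in $u+v_1$ and $u+v_2$. The terms of degree $n$ are combinations of the stated residues, and Lemma 1 applies.

**(c)** We show that a derivative of $\mathbb E\lambda_i(t)$ is unbounded as $t\uparrow t_c$. After changing the signs of $A$ and $B$ if necessary, the nearest neighbour is $\lambda_{i+1}$. Then $\lambda_i-\lambda_{i-1}>d$ and $\lambda_{i+2}>\lambda_{i+1}$, whenever these eigenvalues exist.

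*Step 1: crossings at $t_c$.* For $t\ge0$, Weyl's inequalities give

$$
\lambda_j+tb_-\le\lambda_j(t)\le\lambda_j+tb_+ .
$$

So $\lambda_i(t_c)$ is simple unless it equals $\lambda_{i+1}(t_c)$. In that case we call $B$ *critical*. The common value is then $\lambda_i+t_cb_+=\lambda_{i+1}+t_cb_-$, and its multiplicity is exactly two.

For critical $B$, the nonincreasing function $\lambda_i(t)-tb_+$ is constant on $[0,t_c]$. Differentiating at $0$ gives $B_{ii}=b_+$, and similarly $B_{i+1,i+1}=b_-$. Thus the basis vectors $|i\rangle$ and $|i+1\rangle$ are eigenvectors of $B$ with eigenvalues $b_+$ and $b_-$. Conversely, every such $B$ is critical, so critical matrices exist.

*Step 2: a normal form.* Let $Q_\varphi$ be the rotation by $\varphi$ in the plane of $|i\rangle,|i+1\rangle$. Let $\Lambda(t,U)$ be the average over $\varphi$ of the $i$-th eigenvalue of $A+tQ_\varphi BQ_\varphi^\top$. By invariance, $\mathbb E\Lambda(t,U)=\mathbb E\lambda_i(t)$.

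Fix $U_0$, and suppose that the rotated matrix is critical at $\varphi_0$. Near $(t_c,\varphi_0,U_0)$, the spectral subspace of the two crossing eigenvalues has a smooth orthonormal frame that equals $(|i\rangle,|i+1\rangle)$ at the base point. In this frame the matrix is

$$
\begin{pmatrix}\bar\lambda-\gamma&q\\ q&\bar\lambda+\gamma\end{pmatrix},
$$

with lower eigenvalue $\bar\lambda-\sqrt{\gamma^2+q^2}$. At the base point this matrix is scalar, so its first derivatives there are the compressions of those of the full matrix:

$$
\partial_t\gamma=-w/2,\qquad \partial_tq=0,\qquad\partial_\varphi\gamma=0,\qquad|\partial_\varphi q|=t_cw .
$$

Hence the critical angles are isolated, and so finite in number. Moreover $q$ can replace $\varphi$ as a coordinate.

Write $\gamma=\gamma_0(t,U)+q\gamma_1$ with $\gamma_1$ smooth. At the base point, $\gamma_0=\gamma_1=0$ and $\partial_t\gamma_0=-w/2$. The function $s=q+\gamma_1\gamma$ can in turn replace $q$, and

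$$
(1+\gamma_1^2)(\gamma^2+q^2)=\gamma_0^2+s^2 .
$$

Insert a smooth cutoff in $\varphi$ around each critical angle. Near $(t_c,U_0)$ we obtain

$$
\Lambda(t,U)=\text{smooth}-\sum_{\varphi_0}\int a(t,U,s)\sqrt{\gamma_0(t,U)^2+s^2}\;ds. \tag{S6}
$$

The sum may be empty. Each $a$ is smooth and compactly supported in $s$, with $a(t,U,0)>0$.

For $t<t_c$ there is no crossing, so $\gamma_0\ne0$. Since $\partial_t\gamma_0<0$, connectedness gives $\gamma_0>0$ throughout the part $t<t_c$ of a small product neighbourhood.

*Step 3: all singularities have the same sign.* Let $k\ge4$ and $\gamma>0$. Homogeneity gives

$$
\big|\partial_\gamma^l\sqrt{\gamma^2+s^2}\big|\le C_l(\gamma+|s|)^{1-l}.
$$

Direct integration gives $\int_{\mathbb R}\partial_\gamma^3\sqrt{\gamma^2+s^2}\,ds=-2/\gamma$. Replacing $a(s)$ by $a(0)$ costs $O(|s|)$, so

$$
\partial_\gamma^k\int a(s)\sqrt{\gamma^2+s^2}\,ds=2(-1)^k(k-3)!\,a(0)\,\gamma^{2-k}+O(\gamma^{3-k}).
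$$

All derivatives of lower order are $O(\gamma^{3-k})$. Apply the chain rule to (S6), and note that $(-1)^k(\partial_t\gamma_0)^k>0$. On a smaller neighbourhood, for $t<t_c$,

$$
\partial_t^k\Lambda(t,U)\le C-c\sum_{\varphi_0}\gamma_0(t,U)^{2-k},\qquad c>0 . \tag{S7}
$$

By compactness of the group, $\partial_t^k\Lambda$ is bounded above for all $U$ and all $t<t_c$ close to $t_c$.

Now choose $U_0$ for which $B$ is critical. On the ball of radius $t_c-t$ around $U_0$ we have $\gamma_0\le C(t_c-t)$. This ball has Haar measure at least $c(t_c-t)^L$, where $L=N(N-1)/2$. Taking $k=L+3$ in (S7) gives

$$
\partial_t^k\,\mathbb E\lambda_i(t)\le C-\frac c{t_c-t}\longrightarrow-\infty .
$$

The radius of convergence is therefore at most $t_c$, and SI-1 shows that it is at least $t_c$. ∎

### SI-4: Proof of Theorem 3

The power sums of $G$ satisfy $\partial_zp_k=-kp_{k+1}$. Hence $p_4$, $p_2^2+2p_1p_3$ and $p_1^2p_2$ are derivatives and have no residue. Together with $e_4$ and $p_1p_3$, they span the symmetric polynomials of degree four. The residues of the last two are $e_3(y)$ and $2P_3$. By (S1), $\mathbb E\mu_i^{(4)}$ is a combination of $e_3(y)$ and $P_3$.

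The first coefficient is read from the terms of (S4) with distinct indices. For the second, set every $y$ except $y_j$ to zero in (S4). The coefficient of $t^4y_j^3$ is

$$
|B_{ij}|^2\big[(B_{ii}-B_{jj})^2-|B_{ij}|^2\big].
$$

The vector $(B_{ii}-B_{jj},2B_{ij})\in\mathbb R^{\beta+1}$ has a rotation-invariant law, by invariance under conjugations in the $(i,j)$ block. The fourth moments of such a vector give

$$
\mathbb E\big[|B_{ij}|^2(B_{ii}-B_{jj})^2\big]=\frac4{\beta+2}\,\mathbb E|B_{ij}|^4 .
$$

This proves (7). For Gaussian $B$ we have $\mathbb E|B_{12}|^4=(1+2/\beta)/N^2$, so $\mathbb E\mu_i^{(4)}=(2/\beta-1)P_3/N^2$.

Now let $B$ be real Gaussian and let $A$ have simple spectrum. Wick's formula gives $\mathbb E\mu_i^{(2k)}=\mathcal L^k\lambda_i/(k!N^k)$, where $\mathcal L/N$ is the generator of Dyson Brownian motion:

$$
\mathcal L=\sum_j\partial_j^2+\sum_{j\ne l}\frac{1}{\lambda_j-\lambda_l}\,\partial_j .
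$$

Direct differentiation gives

$$
\mathcal Ly_j^3=18y_j^5+3\sum_{l\ne i,j}\frac{y_j^4y_l^2}{y_j-y_l}.
$$

Summing over $j$ and symmetrizing in $j,l$ yields $\mathcal LP_3=15P_5+3P_2P_3$. Thus

$$
\mathbb E\mu_i^{(6)}=\frac{5P_5+P_2P_3}{N^3}. \tag{S8}
$$

It remains to take the regular bulk limit. Write $y_{i+l}=-(N/l)\,\psi(l/N)$, where

$$
\psi(h)=\frac{h}{X(i/N+h)-X(i/N)}.
$$

The function $\psi$ is bounded in $C^2$ uniformly in $N$, with $\psi(0)\to\rho$ and $\psi'(0)\to\rho'/(2\rho)$.

Subtracting $\psi(0)$ and using Riemann sums gives $P_1/N\to\mathfrak h$. For higher powers we use dominated convergence. When $k$ is odd we first pair $l$ with $-l$; the unpaired terms contribute $O(N)$. This gives

$$
\frac{P_k}{N^k}\to2\zeta(k)\rho^k\quad(k\text{ even}),\qquad
\frac{P_k}{N^{k-1}}\to-k\,\zeta(k-1)\rho^{k-2}\rho'\quad(k\ge3\text{ odd}). \tag{S9}
$$

Substituting $\zeta(2)=\pi^2/6$ and $\zeta(4)=\pi^4/90$ proves (8). ∎

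### SI-5: Proof of Theorem 4

Take logarithms of the product below, and use (S9) together with $P_1/N\to\mathfrak h$. Coefficient by coefficient,

$$
\sum_m\mathfrak h^{(N)}_m\frac{u^m}{m!}=\prod_{j\ne i}\Big(1+\frac{uy_j}N\Big)\longrightarrow e^{\mathfrak hu}\,\frac{\sin\pi\rho u}{\pi\rho u}=\langle e^{u\xi}\rangle .
$$

Hence $\mathfrak h_m^{(N)}\to\langle\xi^m\rangle$.

For $n\le N$, Weingarten calculus gives

$$
\mathbb E\prod_{r=1}^nB_{a_rb_r}=\sum_{\pi\in S_n}N^{\ell(\pi)-n}K_\pi^{(N)}\prod_r\mathbf 1_{b_r=a_{\pi(r)}} .
$$

Here $\ell(\pi)$ is the number of cycles, and $K_\pi^{(N)}$ tends to the product of the free cumulants indexed by the cycle lengths; see [5] and [6, Theorem 1].

Apply this to $C_{m_1}\cdots C_{m_k}$, for which $n=m+k$. Every cycle of a contributing permutation contains one of the $k$ factors with row index $i$. So $\ell(\pi)\le k$, with equality only when the cycles are the loops themselves. It follows that

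$$
N^m\,\mathbb E[C_{m_1}\cdots C_{m_k}]\to\kappa_{m_1+1}\cdots\kappa_{m_k+1}.
$$

Inserting both limits in (5) gives $\mathbb E\delta^k\to\langle(tR(t\xi))^k\rangle$, which proves (9).

Let $\mathfrak g$ be the Stieltjes transform of $\rho$, and put $R_t(s)=tR(ts)$. We have $\mathfrak g(\lambda\mp\mathrm i0)=\mathfrak h\pm\mathrm i\pi\rho$, and $\mathfrak g$ grows only logarithmically at the edges. Collapsing a large contour onto the support, order by order in $t$, gives

$$
\int\rho(\lambda)\big\langle f(\lambda+R_t(\xi))\big\rangle\,d\lambda=\oint\frac{dz}{2\pi\mathrm i}\int_0^{\mathfrak g(z)}f(z+R_t(s))\,ds .
$$

Let $F'=f$ and $\omega=z+R_t(\mathfrak g(z))$. The total $z$-derivative of $\int_0^{\mathfrak g(z)}F(z+R_t(s))\,ds$ integrates to zero. The right side therefore equals

$$
-\frac1{2\pi\mathrm i}\oint F(\omega)\,d\mathfrak g=\frac1{2\pi\mathrm i}\oint f(\omega)\,\mathfrak g(z)\,d\omega .
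$$

By additivity of R-transforms, $\mathfrak g(z)$ is the Stieltjes transform of the free convolution evaluated at $\omega$. This proves the last assertion. ∎

### SI-6: Proof of Theorem 5

Rescale so that $\lambda_i=1$, and let $f$ be a polynomial. Put $B_t=1+t(B-1)$, and let $r(t)$ be the $i$-th eigenvalue of $AB_t$. Then

$$
\det(z-AB_t)=\chi(z)\det\big(1-t\tilde G(B-1)\big),\qquad \tilde G=A(z-A)^{-1}.
$$

So (S1) holds for $r(t)$, with $\tilde G$ and $B-1$ in place of $G$ and $B$. With $z=1+\epsilon$,

$$
\tilde G_i=\frac1\epsilon,\qquad\tilde G_j=\frac{x_j}{1+\epsilon(1+x_j)} .
$$

The Taylor coefficients of $f(r(t))$ are thus polynomials in the $x_j$. The analogue of (S3) is

$$
\oint f'(z)\prod_j\frac{1+u\tilde G_j}{1-v\tilde G_j}\frac{dz}{2\pi\mathrm i}=f'(1+v)(u+v)\prod_{j\ne i}\Big(1+\frac{u+v}{1+v}\,x_j\Big).
$$

By Lemma 1, $\mathbb Ef(r(t))=\sum_{m<N}c_m(t)e_m(x)$, for power series $c_m$ that do not depend on $A$.

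To identify them, substitute $x_j=-1$ on a set $J$ of $k$ indices and $x_j=0$ on the others. Then $\tilde G_j=x_j$ for $j\ne i$. Writing $(B_t)_J$ for a principal submatrix,

$$
\det\big(1-t\tilde G(B-1)\big)=\frac{z\det(B_t)_J-\det(B_t)_{J\cup\{i\}}}{z-1}.
$$

The zero of this function has the law of $D_k(B_t)$. The argument principle gives

$$
\mathbb Ef(D_k(B_t))=\sum_m(-1)^m\binom km c_m(t).
$$

Binomial inversion proves (11) for $B_t$ when $t$ is small.

For $0\le t\le1$, the condition number of $B_t$ is at most $b_+/b_-$. The $j$-th eigenvalue of $AB_t$ lies between $\lambda_j$ times the two extreme eigenvalues of $B_t$, so $r(t)$ remains simple for every $U$. Both sides of the identity are then real-analytic on $[0,1]$, and it extends to $t=1$. Since $r$ and the $D_k$ lie in $[b_-,b_+]$, polynomial approximation extends it to continuous $f$. ∎
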